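\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Differentiable curves in convex sets by averaging,\\
and the derivatives of families of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'ios-Zertuche proved that the initial velocities of curves in a convex
subset of a locally convex space are exactly the limits of sequences in the
tangent cone. We prove this with a single formula, a weighted average of the
terms of the sequence. The resulting curve is also smooth at all positive
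times.

We then turn to the application of this theorem to families of positive
measures. We show that its original statement holds in dimension one and
fails in every higher dimension, and we give a short proof of a corrected
characterization.
\end{abstract}
\tableofcontents

\section{Introduction}

We revisit the two theorems of \cite{RZ}, one about convex sets and one about
measures.

The main abstract result, \cite[Theorem 1]{RZ}, says that \emph{a curve in a
convex set $C$ can leave a point $p$ with velocity $v$ exactly when $v$ is
the limit of a sequence of vectors $v_i$ that point from $p$ into $C$.}
Section \ref{sec:curves} proves it in full. The original proof selects a
decreasing sequence of times, attaches a vertex to each, joins the vertices
into an infinite polygon, and passes from the difference quotients at the
vertices to those along the edges. We instead write down the difference
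quotient itself, as an average of the $v_i$. Convexity keeps the curve in
$C$, and the derivative is $v$ because the averages of a convergent sequence
have the same limit. The original proof is already short, so the saving is in
the construction, which needs no subdivision of time and no gluing. The
conclusion is also stronger: the polygon generally has corners accumulating
at $t=0$, whereas our curve is differentiable everywhere.

Section \ref{sec:families} concerns the application, \cite[Theorem 4]{RZ}.
It asserts that a distribution $\eta$ is the derivative of a family of
positive measures starting at $\mu$ if and only if $\langle\eta,f\rangle\geq0$
for every test function $f\geq0$ that vanishes on $\supp\mu$. That statement
cannot be proved as it stands, since Example \ref{ex:counter} refutes it on
every manifold of dimension at least two. Theorem \ref{thm:families} shows
that \emph{the condition becomes necessary and sufficient when it is imposed,
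locally, on functions of class $C^m$ for some finite $m$.} One separation
argument in a Hilbert space replaces the normability lemma and the theory of
Montel spaces used in \cite{RZ}. Corollary \ref{cor:smooth} recovers the
original statement in dimension one, and also when $\supp\mu$ is the closure
of its interior.

The closest earlier work is \cite{RZ} and its precursor \cite{RZ14}. From
\cite{RZ} we keep the easy half of Theorem \ref{thm:curves}, and the plan of
reducing the problem for measures to that theorem by a partition of unity and
separation. For the classical theory of tangent cones to convex sets in
normed spaces, see \cite[Chapter 4]{AF}. Our averaging estimate is the usual
one for Ces\`aro and Toeplitz means \cite[Chapter III]{Hardy}, and the
rescaled cutoffs are familiar from the proof of Borel's lemma. The
counterexample adapts the idea of using arcs of increasing finite smoothness,
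which lies behind Paw\l ucki's functions that have $C^k$ extensions for all
$k$ but no $C^\infty$ extension \cite{Paw}. In dimension one, an
approximation like that in Corollary \ref{cor:smooth}, without the sign
constraint, appears in \cite[Section 2]{FJW}.

\section{Averaged curves in convex sets}
\label{sec:curves}

Throughout this section $V$ is a real locally convex space, $C\subseteq V$ is
convex but not necessarily closed, and $p\in C$. As in \cite{RZ}, the
\emph{tangent cone} of $C$ at $p$ is $\R_{>0}(C-p)$. By convexity, it consists
of the vectors $u$ such that $p+tu\in C$ for all sufficiently small $t\geq0$.
Its \emph{sequential closure} is the set of limits of its convergent
sequences.

\begin{thm}\label{thm:curves}
A vector $v\in V$ is the right derivative at $0$ of a continuous curve
$c\colon[0,+\infty)\to C$ with $c(0)=p$ if and only if it belongs to the
sequential closure of the tangent cone of $C$ at $p$. In that case $c$ can be
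chosen to be $C^\infty$ on $(0,+\infty)$.
\end{thm}

\begin{proof}
Let $v_1,v_2,\dots$ lie in the tangent cone and converge to $v$. Choose
$r_i\geq i$ with $p+v_i/r_i\in C$, and put $v_0=0$, $r_0=0$. Fix a smooth
function $\chi\colon\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on
$[1,+\infty)$. Define $c(0)=p$ and, for $t>0$,
\[
 c(t)=p+\frac{t}{A(t)}\sum_{i\geq0}\chi(r_it)\,v_i,
 \qquad\text{where}\qquad A(t)=\sum_{i\geq0}\chi(r_it)\geq1 .
\]
Only indices $i<1/t$ contribute, so $c$ is smooth on $(0,+\infty)$. The point
$c(t)$ is a convex combination of the points $p+tv_i$ with $r_it<1$, so it
lies in $C$. As $t\to0+$, each weight $\chi(r_it)$ tends to $1$, so
$A(t)\to+\infty$. For every continuous seminorm $q$ and every $N$,
\[
 q\left(\frac{c(t)-p}{t}-v\right)
 \leq\frac1{A(t)}\sum_{i<N}q(v_i-v)+\sup_{i\geq N}q(v_i-v).
\]
Letting $t\to0+$ and then $N\to\infty$ gives $(c(t)-p)/t\to v$. In particular
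$c$ is continuous at $0$.

Conversely, given $c$, the vectors $i\,(c(1/i)-p)$ lie in the tangent cone
and converge to $v$.
\end{proof}

\section{Derivatives of families of positive measures}
\label{sec:families}

\subsection{Characterization}

Let $P$ be a second countable smooth manifold without boundary, and let
$\mathscr D'$ be the space of real distributions on $P$ with the weak*
topology. Fix a positive Radon measure $\mu$ and a distribution
$\eta\in\mathscr D'$. We say that a family $(\mu_t)_{t\geq0}$ of positive
Radon measures \emph{realizes} $\eta$ if $\mu_0=\mu$ and
\[
 \left.\frac{d}{dt}\int\phi\,d\mu_t\right|_{t=0+}=\langle\eta,\phi\rangle
 \qquad\text{for all }\phi\in C^\infty_c(P).
\]

Let $m\geq0$ be an integer. If $\eta$ has order at most $m$ on an open set
$U$, it extends by continuity to $C^m_c(U)$ \cite[Theorem 2.1.6]{Hor}. We call
$\eta$ \emph{$m$-admissible on $U$} if it has order at most $m$ there and
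\[
 \langle\eta,f\rangle\geq0\qquad
 \text{for all $f\in C^m_c(U)$ with $f\geq0$ and $f=0$ on $\supp\mu$.}
\]

\begin{thm}\label{thm:families}
Some family of positive Radon measures realizes $\eta$ if and only if every
point of $P$ has an open neighborhood on which $\eta$ is $m$-admissible for
some finite $m$.

If moreover $\mu$ is a probability and $\langle\eta,1\rangle=0$, then some
family of probabilities realizes $\eta$.
\end{thm}

\begin{rmk}
Following \cite[Remark 5]{RZ}, we write $\langle\eta,1\rangle=0$ when
$\sum_j\langle\eta,\psi_j\rangle$ converges absolutely to $0$ for every
locally finite partition of unity by nonnegative functions
$\psi_j\in C^\infty_c(P)$.
\end{rmk}

The sequence to which we apply Theorem \ref{thm:curves} comes from the
following local statement, which we prove after the theorem.

\begin{lem}\label{lem:local}
Suppose that $\eta$ is $m$-admissible on the domain $U$ of a chart, and let
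$0\leq\psi\in C^\infty_c(U)$. Let $T$ be the convex cone of measures
$\nu-a\psi\mu$, where $a\geq0$ and $\nu$ is a finite positive measure on
$\supp\psi$. Then there are $\xi_1,\xi_2,\ldots\in T$ such that
$\int\phi\,d\xi_i\to\langle\eta,\psi\phi\rangle$ for all
$\phi\in C^\infty(P)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:families}]
Assume the local condition. Take a locally finite partition of unity
$(\psi_j)_{j\geq1}$ by functions to which Lemma \ref{lem:local} applies, and
let $(\xi_{j,i})_{i\geq1}$ be the sequence it provides for $\psi_j$. Passing
to a subsequence for each $j$, we may assume that
\begin{equation}\label{eq:mass}
 |\xi_{j,i}(P)-\langle\eta,\psi_j\rangle|\leq 1/i^2 .
\end{equation}
Put $\xi_i=\sum_{j\leq i}\xi_{j,i}$. A compact set meets only finitely many of
the sets $\supp\psi_j$, so $\xi_i\to\eta$ in $\mathscr D'$. Each $\xi_i$ is a
finite signed measure bounded below by a constant multiple of $\mu$, so
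$\mu+t\xi_i\geq0$ for small $t>0$. Theorem \ref{thm:curves}, applied in
$V=\mathscr D'$ to the set of positive Radon measures, gives the family.

If $\mu$ is a probability and $\langle\eta,1\rangle=0$, then summing
\eqref{eq:mass} over $j\leq i$ shows that $\xi_i(P)\to0$. Hence the measures
$\xi_i-\xi_i(P)\mu$ also converge to $\eta$. They have total mass zero and are
bounded below by multiples of $\mu$, so they lie in the tangent cone at $\mu$
of the convex set of probabilities. Apply Theorem \ref{thm:curves} to that
set.

Conversely, suppose that $(\mu_t)_{t\geq0}$ realizes $\eta$, so that
$\xi_i=i(\mu_{1/i}-\mu)$ tends to $\eta$ in $\mathscr D'$. Let $U$ be an open
set with compact closure in a chart. Apply the Banach--Steinhaus theorem on
the Fr\'echet space of smooth functions supported in $\overline U$. It gives
$m$ and $B$ such that
\[
 |\langle\xi_i,\phi\rangle|\leq B\|\phi\|_{C^m}
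 \qquad\text{for all $i$ and all $\phi\in C^\infty_c(U)$.}
\]
The limit $\eta$ obeys the same bound, and by mollification both bounds extend
to $C^m_c(U)$. Since they are uniform in $i$ and $C^\infty_c(U)$ is dense in
$C^m_c(U)$, we get $\langle\xi_i,f\rangle\to\langle\eta,f\rangle$ for all
$f\in C^m_c(U)$. If $f\geq0$ vanishes on $\supp\mu$, then
$\langle\xi_i,f\rangle=i\int f\,d\mu_{1/i}\geq0$. Thus $\eta$ is
$m$-admissible on $U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Identify $U$ with an open subset of $\R^d$ and fix $s>m+d/2$. By the Sobolev
embedding theorem, the Hilbert space $H=H^s(\R^d)$ embeds continuously in the
space of $C^m$ functions with bounded derivatives up to order $m$. Hence the
elements of $T$ and the functional
$\psi\eta\colon f\mapsto\langle\eta,\psi f\rangle$ belong to $H^*$. Every
$\phi\in C^\infty(P)$ agrees near $\supp\psi$ with an element of $H$, so it
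suffices to show that $\psi\eta$ is in the norm closure of $T$.

If it is not, the Hahn--Banach theorem gives $f\in H^{**}=H$ such that
\[
 \langle\eta,\psi f\rangle<0\qquad\text{and}\qquad
 \int f\,d\xi\geq0\quad\text{for all }\xi\in T.
\]
Taking $\xi=\delta_x$ for $x\in\supp\psi$ gives $\psi f\geq0$. Taking
$\xi=-\psi\mu$ gives $\int\psi f\,d\mu\leq0$. So the nonnegative function
$\psi f\in C^m_c(U)$ vanishes on $\supp\mu$, which contradicts
$m$-admissibility.
\end{proof}

\subsection{Examples and remarks}

The criterion stated in \cite[Theorem 4]{RZ} involves only smooth functions:
\begin{equation}\label{eq:smooth}
 \langle\eta,f\rangle\geq0\qquad
 \text{for all $f\in C^\infty_c(P)$ with $f\geq0$ and $f=0$ on $\supp\mu$.}
\end{equation}
It is necessary, because for such $f$ the function $t\mapsto\int f\,d\mu_t$ is
nonnegative and vanishes at $0$.

\begin{example}\label{ex:counter}
\emph{Condition \eqref{eq:smooth} is not sufficient in dimension two or
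higher.} Write $u_+=\max(u,0)$ and let
\[
 h(x)=\sum_{k\geq2}\left(\tfrac1k-x\right)_+^{k+1},\qquad 0\leq x\leq1 .
\]
The series converges uniformly, so $h$ is continuous. Near $1/k$ it is the sum
of a polynomial and $(1/k-x)_+^{k+1}$, so it is $C^k$ but not $C^{k+1}$ there.
Let $\mu$ be the image in $P=\R^2$ of Lebesgue measure on $[0,1]$ under
$x\mapsto(x,h(x))$. It is a probability whose support is the graph $S$ of $h$.
Put $z_k=(1/k,h(1/k))$ and
\[
 \langle\eta,\phi\rangle=-\sum_{k\geq2}2^{-k}\,\partial_y^2\phi(z_k).
\]
This distribution has compact support and satisfies $\langle\eta,1\rangle=0$.

If a smooth function $g$ vanishes on $S$, then $\partial_yg(z_k)=0$ for every
$k$. Otherwise the implicit function theorem would make $h$ smooth near $1/k$.
Now let $f\geq0$ be smooth and vanish on $S$. Every point of $S$ is a minimum
of $f$, so $g=\partial_yf$ vanishes on $S$. It follows that
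$\partial^2_yf(z_k)=0$ for every $k$. Thus \eqref{eq:smooth} holds, with
equality.

On the other hand, let $U$ be any open neighborhood of $(0,h(0))=\lim z_k$ and
let $m\geq0$. Choose $k\geq\max(m,2)$ with $z_k\in U$. Take
$0\leq\beta\in C^\infty_c(U)$ with $\beta(z_k)=1$, supported in the strip
$\frac1{k+1}<x<\frac1{k-1}$. Then
\[
 f(x,y)=\beta(x,y)\,(y-h(x))^2
\]
belongs to $C^k_c(U)$, is nonnegative and vanishes on $S$, but
$\langle\eta,f\rangle=-2^{1-k}<0$. So $\eta$ is not $m$-admissible on $U$, and
by Theorem \ref{thm:families} no family realizes it.

The same argument works in $\R^d$ for $d>2$, with $\mu$ and $\eta$ placed in
the plane $\R^2\times\{0\}$. Since both have compact support, a chart carries
the example to any manifold of dimension at least two.
\end{example}

\begin{rmk}
Because \eqref{eq:smooth} holds with equality, the example also contradicts
the two-sided statements \cite[Corollary 13]{RZ} and \cite[Theorem 7]{RZ14}.
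A two-sided family exists exactly when both $\eta$ and $-\eta$ satisfy the
condition of Theorem \ref{thm:families}, as one sees by joining two one-sided
families at $t=0$.
\end{rmk}

\begin{rmk}
The proof in \cite{RZ} relies on Lemma 7 of that paper. According to it, the
dual $C^n$ norm induces the weak* topology on a ball of distributions of order
at most $n$ supported in a fixed bounded open set. This is not so. On the
line, $\delta^{(n)}_{1/k}\to\delta^{(n)}_0$ weakly*, and the sequence is
bounded in that norm. Yet $\delta^{(n)}_{1/k}$ and $\delta^{(n)}_0$ differ by
$2$ on the function $(\pi k)^{-n}\cos(\pi kx-n\pi/2)$, whose derivatives up to
order $n$ are bounded by $1$.
\end{rmk}

The original criterion is correct in two important cases.

\begin{coro}\label{cor:smooth}
Suppose that $\dim P=1$, or that $S=\supp\mu$ is the closure of its interior.
Then \eqref{eq:smooth} holds if and only if some family of positive Radon
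measures realizes $\eta$. If moreover $\mu$ is a probability and
$\langle\eta,1\rangle=0$, the family can be taken to consist of probabilities.
\end{coro}

\begin{proof}
We use a standard cutoff, as in the proof of \cite[Theorem 2.3.3]{Hor}. For a
closed set $Z\subseteq\R^d$, let $\theta^Z_\varepsilon$ be the indicator
function of the $2\varepsilon$-neighborhood of $Z$, mollified at scale
$\varepsilon$. It takes values in $[0,1]$, equals $1$ near $Z$, is supported
within distance $3\varepsilon$ of $Z$, and satisfies
$\partial^I\theta^Z_\varepsilon=O(\varepsilon^{-|I|})$. Suppose that
$u\in C^m(\R^d)$ vanishes on $Z$ together with its derivatives up to order
$m$, and that those of order $m$ are uniformly continuous. Taylor's formula
gives $\partial^Ju=o(\varepsilon^{m-|J|})$ uniformly on
$\supp\theta^Z_\varepsilon$ for $|J|\leq m$. By the Leibniz rule,
\begin{equation}\label{eq:cutoff}
 \|\theta^Z_\varepsilon u\|_{C^m}\to0\qquad\text{as }\varepsilon\to0 .
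\end{equation}

Assume \eqref{eq:smooth}. Every point lies in a chart domain
$U\subseteq\R^d$ on which $\eta$ has some finite order $m$. By Theorem
\ref{thm:families}, it suffices to show that $\eta$ is $m$-admissible on $U$.
Let $0\leq f\in C^m_c(U)$ vanish on $S$, and let $Z$ be the set where $f$ and
its derivatives up to order $m$ all vanish. By \eqref{eq:cutoff}, we need only
show that $\langle\eta,g\rangle\geq0$ for $g=(1-\theta^Z_\varepsilon)f$. Note
that $\supp g$ is compact and disjoint from $Z$.

If $S$ is the closure of its interior, then $S\cap U\subseteq Z$. So
$\supp g$ is disjoint from $S$, and we conclude by applying \eqref{eq:smooth}
to mollifications of $g$.

If $d=1$, Taylor's formula shows that $Z$ contains all accumulation points of
$S$ in $U$. So $F=S\cap\supp g$ is a finite set of isolated points of $S$. For
$x\in F$, the Taylor polynomial $Q_x$ of $f$ of order $m$ at $x$ vanishes at
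$x$ and is not identically zero. Since $f\geq0$, its lowest term has even
degree and a positive coefficient, so $Q_x\geq0$ near $x$. By
\eqref{eq:cutoff} applied to $Q_x-f$,
\[
 (1-\theta^Z_\varepsilon)\sum_{x\in F}\theta^{\{x\}}_\delta Q_x
 +\Bigl(1-\sum_{x\in F}\theta^{\{x\}}_\delta\Bigr)g
 \;\longrightarrow\;g\qquad\text{in $C^m_c(U)$ as $\delta\to0$.}
\]
For small $\delta$, the first summand is smooth, nonnegative and zero on $S$,
so \eqref{eq:smooth} applies to it. The second is nonnegative and has compact
support disjoint from $S$, so \eqref{eq:smooth} applies to its mollifications.
Hence $\langle\eta,g\rangle\geq0$.
\end{proof}

\end{document}
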